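\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\Er}{\mathbb{E}_{\rho}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\K}[2]{\mathcal{K}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\mathrm{prop}}
\allowdisplaybreaks

\title{The price of confidence for Kullback--Leibler aggregation\\
in generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which generalized linear models admit sharp sparse oracle
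inequalities for the Kullback--Leibler loss with an additive confidence term
$c\log(1/\eps)$, uniformly over fixed designs. We work with the canonical link
and natural parameter space $\R$. Let $S$ be the supremum of the ratio between
the two directions of the divergence within the family, and let $\kappa$ be the
supremum of the ratio of two variances. Some estimator satisfies such an
inequality if and only if $S<\infty$. An estimator that is a linear combination
of the predictors does so if and only if $\kappa<\infty$, and the infimum of the
possible $c$ is then exactly $\kappa$. In well-specified models the infimum is
exactly $S$ for both kinds of estimators. In particular, the high-probability
bound stated by Mai (2025) under bounded variance fails for every estimator in
logistic regression. For that model we find the correct minimax rate over the
worst design, for sparsity at least three and $\eps\le 1/10$.
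\end{abstract}

\section{Introduction}

In aggregation, one looks for an estimator that predicts almost as well as the
best member of a given class, without supposing that the class contains the
truth \citep{nem,tsy}. \citet{rig} formulated this problem for generalized
linear models (GLMs). The responses follow an exponential family with an
arbitrary vector $\theta^0\in\R^n$ of natural parameters, the competitors are
vectors $X\beta$, and the loss is the Kullback--Leibler (KL) divergence. We
consider competitors with at most $p_0$ nonzero coefficients out of $p$.

The standard results assume that the variance function lies between two positive
constants $L$ and $U$ on the relevant range. For $M$ fixed competitors,
\citet{rig} proved a sharp oracle inequality, that is, one with leading constant
one. Its remainder is $8(U/L)\log(M/\eps)$ at confidence $1-\eps$. For sparse
aggregation, \citet{ag} obtained leading constant $4/3$ and an expected remainder
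of order $(U/L)p_0\log(ep/p_0)$, together with a lower bound carrying the factor
$L/U$. In Gaussian regression, sharp sparse inequalities are known to hold with
high probability \citep{bel}. \citet[Theorem~3]{mai} states that $L$ is not needed
at all: under the upper bound $U$ alone, exponential weights have excess risk at
most a constant multiple of
\begin{equation}\label{eq:mai}
p_0\log(np\|X\|/p_0)+\log(1/\eps)
\end{equation}
with probability $1-\eps$, provided the oracle coefficient lies in a fixed ball.

We ask for which exponential families a bound of the form \eqref{eq:mai} is
possible, by any method. For families with natural parameter space $\R$ we give
a complete answer in terms of
\[
S=\sup_{s\ne t}\frac{\K{s}{t}}{\K{t}{s}},\qquad
\kappa=\frac{\sup b''}{\inf b''},
\]
where $b$ is the cumulant function and $\mathcal K$ is the divergence for one
observation. Call an estimator \emph{proper} if it has the form $X\hat\beta$,
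where $\hat\beta$ need not be sparse. The best coefficient of $\log(1/\eps)$ is
as follows.
\begin{center}
\begin{tabular}{l|cc}
 & proper estimators & all estimators\\ \hline
well-specified model & $S$ & $S$\\
misspecified model & $\kappa$ & at least $S$, and finite if $S<\infty$
\end{tabular}
\end{center}
Thus a lower bound on the variance is necessary for every proper method. For
unrestricted methods the right condition is the strictly weaker $S<\infty$. Under
it we also replace the first term of \eqref{eq:mai} by $p_0\log(ep/p_0)$, with no
condition on the design or on the size of the coefficients. Binary and count
responses have $S=\infty$. For logistic regression we identify the rate that
replaces \eqref{eq:mai} when $p_0\ge3$ and $\eps\le1/10$.

Related phenomena are known in particular problems. Exponential weights can be
suboptimal in deviation \citep{aud}. Proper and improper procedures are separated
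in stochastic and online logistic regression \citep{hkl,fos}. In i.i.d.\ density
estimation with unbounded likelihood ratios, $\log(1/\eps)$ must be multiplied by
the logarithm of the dictionary size \citep{mou,com}. The hidden-component idea
behind that fact also underlies our lower bound by $S$. To our knowledge, the
characterization of the families, the exact coefficients, and the sharp
high-probability inequality for all families with $S<\infty$ are new.

Section~\ref{sec:setup} defines the problem. Section~\ref{sec:main} states the
results and gives examples. The proofs are in Section~\ref{sec:proofs}.

\section{Setup and notation}\label{sec:setup}

\subsection{Setup}

Let $\nu$ be a measure on $\R$ whose support has at least two points. We assume
throughout that $b(s)=\log\int e^{sy}\,\nu(dy)$ is finite for every $s\in\R$. The
density $f_s(y)=e^{sy-b(s)}$ has mean $b'(s)$ and variance $b''(s)>0$. We observe
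independent $Y_i\sim f_{\theta^0_i}$, $1\le i\le n$. A known dispersion parameter
$a$ is covered by passing to $Y/a$ and $b/a$, which changes neither the loss nor
$S$ nor $\kappa$. The divergence is
\[
\K{s}{t}=b(t)-b(s)-b'(s)(t-s),\qquad
\K{\theta}{v}=\sum_{i=1}^n\K{\theta_i}{v_i}\quad(\theta,v\in\R^n).
\]
It is strictly convex and coercive in its second argument. Put $U=\sup b''$ and
$L=\inf b''$. Since $L(t-s)^2/2\le\K{s}{t}\le U(t-s)^2/2$, we have
$1\le S\le\kappa\le\infty$.

The design $X\in\R^{n\times p}$ is deterministic, and $\|X\|$ may be read as either
its operator or its Frobenius norm. We write
\[
q(\beta)=\|\beta\|_0\log(ep/\|\beta\|_0),\qquad q(0)=0.
\]
The function $d\mapsto d\log(ep/d)$ is increasing and concave on $[0,p]$, so
$q(\beta+\beta')\le q(\beta)+q(\beta')$.

\subsection{Excess risk and the price of confidence}

The excess risk of $v\in\R^n$ is
\[
\cE(v)=\K{\theta^0}{v}-\inf_{\|\beta\|_0\le p_0}\K{\theta^0}{X\beta}.
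\]
Call $\theta^0$ \emph{eligible} if the infimum is attained at some $\beta^*$ with
$\|\beta^*\|_2\le1$.

\begin{defn}\label{def:price}
A number $c\ge0$ is \emph{attainable} if there is a finite $C$, depending only on
$c$ and the family, with the following property. For all $n\ge2$,
$1\le p_0\le p$, $\|X\|\ge1$ and $\eps\in(0,1)$, some estimator $\hat\theta$
satisfies
\begin{equation}\label{eq:price}
\mP_{\theta^0}\Big\{\cE(\hat\theta)>Cp_0\log\frac{np\|X\|}{p_0}
+c\log\frac1\eps\Big\}\le\eps
\quad\text{for every eligible }\theta^0 .
\end{equation}
The \emph{price of confidence} $\Gamma$ is the infimum of the attainable $c$, with
$\inf\emptyset=\infty$. We write $\Gamma^{\pr}$ when $\hat\theta$ must be proper.
We write $\Gamma_0$ and $\Gamma_0^{\pr}$ when \eqref{eq:price} is required only
for eligible truths with $\theta^0=X\beta^*$.
\end{defn}

The estimator in this definition may depend on $p_0$ and $\eps$, which makes the
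lower bounds stronger. Distributions $\hat\rho$ on a ball of coefficients, such
as Gibbs posteriors, are covered by $\Gamma^{\pr}$. Indeed, by Jensen's inequality,
the mean of $X\beta$ under $\hat\rho$ has loss at most
$\mE_{\beta\sim\hat\rho}\K{\theta^0}{X\beta}$.

\section{Main results}\label{sec:main}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
For every family as in Section~\ref{sec:setup}, with infinite values allowed,
\[
\Gamma_0=\Gamma_0^{\pr}=S,\qquad \Gamma^{\pr}=\kappa,\qquad \Gamma\ge S .
\]
If $S<\infty$, then $\Gamma$ is bounded by a finite constant depending only on $S$.
\end{theorem}

\begin{cor}\label{cor:three}
Suppose that $U<\infty$. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] $L>0$, and a proper estimator satisfies \eqref{eq:price} for some $C,c$.
\item[(ii)] $L=0$ and $S<\infty$. Then \eqref{eq:price} can be achieved, but not by
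proper estimators.
\item[(iii)] $S=\infty$. Then \eqref{eq:price} cannot be achieved for any $C,c$,
even in well-specified models.
\end{enumerate}
\end{cor}

All three cases occur; see Section~\ref{sec:ex}. In case (iii), allowing a leading
constant larger than one does not help, because the oracle has zero loss.

\begin{rmk}
Theorem~3 of \citet{mai}, with $B_1=2$ and with the symbol $d$ there read as $p$,
would give $\Gamma^{\pr}<\infty$ whenever $U<\infty$. It therefore fails for every
such family with $L=0$. Its well-specified version, Corollary~4 there, fails when
$S=\infty$, in particular for Bernoulli responses. No change of prior or
temperature can repair either statement. Our lower bounds concern deviations, and
we make no claim about the bound in expectation of that paper.
\end{rmk}

\begin{rmk}
Both lower bounds use $p_0=1$, and the bound $\Gamma^{\pr}\ge\kappa$ uses a single
predictor. In the latter, the noise has the variance of the true parameter, while
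the curvature of the risk is the variance at the fitted parameter. This is the
mismatch in the sandwich formula of \citet{whi}. The construction makes these two
parameters arbitrary.
\end{rmk}

\subsection{Bounds in high probability}

The upper bounds hold in a stronger form than Definition~\ref{def:price} requires.
The estimators below use neither $p_0$ nor $\eps$, and $X$ is an arbitrary matrix.

\begin{theorem}\label{thm:improper}
Suppose that $S<\infty$. There is a constant $C$, depending only on $S$, and for each
$X$ an estimator $\hat\theta$ such that, for all $\theta^0\in\R^n$ and
$\eps\in(0,1)$, with probability at least $1-\eps$,
\[
\K{\theta^0}{\hat\theta}\le
\inf_{\beta\in\R^p}\big\{\K{\theta^0}{X\beta}+Cq(\beta)\big\}+C\log(2/\eps).
\]
\end{theorem}

\begin{theorem}\label{thm:proper}
\textup{(a)} Suppose that $\kappa<c<\infty$. There is $C=C(\kappa,c)$ and for each
$X$ a proper estimator such that, for all $\theta^0\in\R^n$ and $\eps\in(0,1)$, with
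probability at least $1-\eps$,
\[
\K{\theta^0}{X\hat\beta}\le
\inf_{\beta\in\R^p}\big\{\K{\theta^0}{X\beta}+Cq(\beta)\big\}+c\log(1/\eps).
\]
\textup{(b)} Suppose that $S<c<\infty$. There is $C=C(S,c)$ and for each $X$ a proper
estimator such that, for all $\theta^0=X\beta^0$ and $\eps\in(0,1)$, with probability
at least $1-\eps$,
\[
\K{\theta^0}{X\hat\beta}\le Cq(\beta^0)+c\log(1/\eps).
\]
\end{theorem}

\begin{rmk}
Integrating these tails gives the corresponding bounds in expectation. Thus
Theorem~\ref{thm:improper} attains the order $p_0\log(ep/p_0)$ of \citet{ag} with
leading constant one, in a class of families whose variance need not be bounded
above or away from zero.
\end{rmk}

\begin{rmk}
The usual proofs of sharp inequalities offset the noise by the curvature of the loss
between competitors \citep{aud,rig}. When $\kappa=\infty$ that curvature is too
small. We use minimax duality to reduce the problem to a Bayes problem with the data
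held fixed. The Bayes rule leaves the column space of $X$, and
Lemma~\ref{lem:transfer} shows that the curvature at this rule is enough to offset
the noise. The estimators solve infinite systems of convex inequalities, and we do
not claim that they can be computed efficiently. We also do not determine the exact
value of $\Gamma$ in general.
\end{rmk}

\subsection{Examples}\label{sec:ex}

\paragraph{Gaussian responses.} Here $S=\kappa=1$, so all four prices equal one.

\paragraph{Responses bounded on one side.} If $S<\infty$, Lemma~\ref{lem:geom}(i) and
convexity give $|b'(s)-b'(0)|\gtrsim|s|^{1/S}$ for $|s|\ge1$. The mean then ranges
over all of $\R$. Hence $S=\infty$ whenever the response is bounded above or below,
as in the Bernoulli, binomial and Poisson families.

\paragraph{Polynomial variance.} If $b''(s)\asymp(1+|s|)^\alpha$, then $S<\infty$ if
and only if $\alpha>-1$. Necessity follows from the preceding paragraph. For
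sufficiency, let $I$ be a compact interval and $R=\max_I(1+|x|)$. When $\alpha>-1$ we
have $\int_Ib''\asymp|I|R^\alpha$, and on either half of $I$ the maximum of $1+|x|$
is at least $R/3$. So each half carries a fixed fraction of $\int_Ib''$. If $I$ has
endpoints $s,t$, it follows that $\K{s}{t}=\int_I|t-x|\,b''(x)\,dx$ and $\K{t}{s}$
are both of order $|I|\int_Ib''$.

For $\nu(dy)=e^{-y^4}dy$, Laplace's method gives
$b''(s)\sim\frac1{12}(|s|/4)^{-2/3}$ as $|s|\to\infty$. This family is therefore in
case (ii) of Corollary~\ref{cor:three}.

\paragraph{Logistic regression.} Let $b(s)=\log(1+e^s)$. For a design $X$, let
$\Delta_X$ be the infimum of the $x$ for which some estimator satisfies
$\sup_{\theta^0\in\R^n}\mP_{\theta^0}\{\cE(\hat\theta)>x\}\le\eps$. Put
$\Delta=\sup_{X\in\R^{n\times p}}\Delta_X$.

\begin{theorem}\label{thm:logit}
Let $n\ge1$, $3\le p_0\le p$, $0<\eps\le1/10$ and $r=p_0+\log(1/\eps)$. Up to absolute
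constants,
\[
\Delta\asymp\min\Big\{n,\ p_0\log\frac{ep}{p_0}+r\log\Big(2+\frac nr\Big)\Big\}.
\]
The lower bound uses only truths $\theta^0=X\beta^0$ with $\|\beta^0\|_0\le p_0$.
\end{theorem}

A logarithm of the sample size is thus unavoidable here, and it multiplies the
confidence term as well as the dimension. By contrast, for $3\le p\le n$ the
worst-case quantile of the logistic likelihood ratio statistic has the additive form
$p\log(en/p)+\log(1/\eps)$ \citep{cpz}. That work also uses polynomial designs for its
lower bound. Our upper bound applies the shifted-loss weights of \citet{vdh} to a
finite dictionary.

\section{Proofs}\label{sec:proofs}

\subsection{Lower bounds in Theorem~\ref{thm:main}}

We use a change of measure in the manner of \citet{bah}.

\begin{lemma}\label{lem:test}
Fix $p$, $k$, $g>0$ and $I>0$, and let $p_0=1$. For each large $m$, suppose we have a
design with $n\ge2$, $\|X\|\ge1$ and $\log(n\|X\|)=O(\log m)$, eligible truths with
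laws $P_1,\dots,P_k$ and excess risks $\cE_1,\dots,\cE_k$, and a law $Q$ equivalent to
the $P_j$. Assume that
\begin{enumerate}
\item[(i)] under $Q$, each $m^{-1}\log(dQ/dP_j)$ converges in probability to a constant
at most $I$;
\item[(ii)] $\max_j\cE_j(v)\ge mg_m$ for every value $v$ that the estimator may take,
where $g_m\to g$.
\end{enumerate}
Then every attainable $c$ is at least $g/I$.
\end{lemma}

\begin{proof}
Fix $\delta>0$, put $\eps=e^{-m(I+2\delta)}$, and let $\hat\theta$ satisfy
\eqref{eq:price}. The events $A_j=\{\cE_j(\hat\theta)\ge mg_m\}$ cover the sample
space, so $Q(A_j)\ge1/k$ for some $j$. By (i), for large $m$,
\[
P_j(A_j)\ge e^{-m(I+\delta)}\big(1/k-o(1)\big)>\eps .
\]
Hence $mg_m\le O(\log m)+cm(I+2\delta)$. Let $m\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof that $\Gamma_0\ge S$]
Fix $s\ne t$ and $p\ge2$. Divide $n=mp$ rows into $p$ blocks of size $m$. Let column
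$j$ of $X$ equal $s$ on block $j$ and $t$ elsewhere. The $p$ truths $\theta^j$ are the
columns of $X$, so they are eligible and well specified. Let $Q$ have parameter $t$ in
every row. The law of large numbers gives (i) with $I=\K{t}{s}$.

The function $w\mapsto\K{s}{w}+(p-1)\K{t}{w}$ is minimized at the point $w_p$ with
$b'(w_p)=\{b'(s)+(p-1)b'(t)\}/p$. Therefore, for every $v\in\R^n$,
\[
\frac1p\sum_{j=1}^p\K{\theta^j}{v}
=\frac1p\sum_{i=1}^n\big\{\K{s}{v_i}+(p-1)\K{t}{v_i}\big\}\ge m\,\K{s}{w_p}.
\]
Lemma~\ref{lem:test} gives $\Gamma_0\ge\K{s}{w_p}/\K{t}{s}$. Let $p\to\infty$, so that
$w_p\to t$, and take the supremum over $s,t$.
\end{proof}

\begin{proof}[Proof that $\Gamma^{\pr}\ge\kappa$]
Fix $s\in\R$ and $t\ne0$. For small $\delta>0$ define $s_\pm$, $t_\pm$ and $z$ by
\[
b'(s_\pm)=b'(s)\pm\delta,\qquad b'(t_\pm)=b'(t)\pm\delta,\qquad
z=2t\,\frac{b'(s)-b'(t)}{b'(0)-b'(1)} .
\]
Take $p=1$ and $n=m+m^2$. The design has $m$ entries $2t$, followed by $m^2$ entries
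$z/m$. The truth $\theta^\pm$ has $m$ entries $s_\pm$, followed by $m^2$ entries $1$.
Uniformly for $\beta$ in compact sets, as $m\to\infty$,
\begin{align*}
\frac{\K{\theta^\pm}{X\beta}-\K{\theta^\pm}{0}}m
&=b(2t\beta)-b(0)-2t\beta\,b'(s_\pm)+m\{b(z\beta/m)-b(0)\}-z\beta\,b'(1)\\
&\longrightarrow b(2t\beta)-b(0)-2t\beta\,b'(t_\pm)
=\K{t_\pm}{2t\beta}-\K{t_\pm}{0}.
\end{align*}
The limits have unique minimizers $t_\pm/(2t)$. For small $\delta$ these lie in $(0,1)$,
on opposite sides of $1/2$. By convexity, the minimizers for finite $m$ exist when $m$
is large and converge to them. In particular, both truths are eligible.

For any $\beta\in\R$, the point $1/2$ lies between $\beta$ and one of the two
minimizers. For the corresponding truth, the excess risk at $\beta$ is at least the
excess risk at $1/2$, which is $m\{\K{t_\pm}{t}+o(1)\}$. So (ii) holds for proper
estimators with $g=\min_\pm\K{t_\pm}{t}$. Let $Q$ have parameter $s$ on the first $m$
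rows and $1$ on the rest. Then (i) holds with $I=\max_\pm\K{s}{s_\pm}$.

As $\delta\to0$, we have $g\sim\delta^2/(2b''(t))$ and $I\sim\delta^2/(2b''(s))$. Hence
$\Gamma^{\pr}\ge b''(s)/b''(t)$. By continuity of $b''$, the supremum over $s$ and
$t\ne0$ is $\kappa$.
\end{proof}

\subsection{Consequences of $S<\infty$}

In this subsection and the next two, $S<\infty$. Define
\[
\Phi_s(h)=\K{s}{s+h}=\log\mE_se^{h(Y-b'(s))},\qquad N_s(h)=\Phi_s(h)+\Phi_s(-h).
\]
Let $\ell_s>0$ solve $N_s(\ell_s)=1$. Parts (i)--(iii) of the next lemma are elementary
facts about approximately symmetric Bregman divergences; see \citet{fm} and
\citet{kin} for this notion. Part (iv) uses that $b$ is a cumulant function.

\begin{lemma}\label{lem:geom}
Put $D=S2^{1+S}$, $c_0=\frac14\exp(-2^{1+S})$ and $C_R=(1+S)(1+R)^{1+S}$.
\begin{enumerate}
\item[(i)] For $R\ge1$, $R^{1+1/S}\Phi_s(h)\le\Phi_s(Rh)\le R^{1+S}\Phi_s(h)$. The same
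holds for $N_s$.
\item[(ii)] $\Phi_s(-h)\le D\,\Phi_s(h)$.
\item[(iii)] If $h>0$ and $|s-t|\le Rh$, then $N_s(h)\le C_RN_t(h)$.
\item[(iv)] If $|h|\le\ell_s$, then $c_0(h/\ell_s)^2\le N_s(h)\le2(h/\ell_s)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $h\Phi_s'(h)=\K{s}{s+h}+\K{s+h}{s}$, and so
\begin{equation}\label{eq:ode}
(1+1/S)\,\Phi_s(h)\le h\{b'(s+h)-b'(s)\}\le(1+S)\,\Phi_s(h).
\end{equation}
Integrating $d\log\Phi_s(Rh)/d\log R$ gives (i). Since
$\partial_s\K{s}{t}=b''(s)(s-t)$,
\[
\Phi_s(-h)\le\K{s+h}{s-h}\le2^{1+S}\K{s+h}{s}\le D\,\Phi_s(h),
\]
where the middle step is (i). This proves (ii). For (iii), let $H=(1+R)h$. Then
$[s-h,s+h]\subset[t-H,t+H]$, so \eqref{eq:ode} and (i) give
\[
N_s(h)\le H\{b'(t+H)-b'(t-H)\}\le(1+S)N_t(H)\le C_RN_t(h).
\]

For (iv), write $\ell=\ell_s$ and let $W$ be the difference of two independent variables
with density $f_s$. Then $\mE\cosh(hW)=e^{N_s(h)}$. For $|h|\le\ell$, the power series
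of $\cosh$ gives $N_s(h)\le e^{N_s(h)}-1\le(e-1)(h/\ell)^2$. Next,
$\cosh x-1\le x\sinh x$ and $\sinh^2x\le\cosh2x$. By Cauchy--Schwarz and (i),
\[
1\le(e-1)^2\le\ell^2\,\mE W^2\,e^{N_s(2\ell)}\le\ell^2\,\mE W^2\exp(2^{1+S}).
\]
Finally $N_s(h)\le1$, so
$N_s(h)\ge(e^{N_s(h)}-1)/2\ge h^2\,\mE W^2/4\ge c_0(h/\ell)^2$.
\end{proof}

Let $\psi=\log\cosh$. It is even and convex, and $\psi(x)/x^2$ is nonincreasing for
$x>0$. In particular, $\psi(2x)\le4\psi(x)$ and $\psi(x+x')\le2\psi(x)+2\psi(x')$. The
following inequality takes the place of a bound on $\kappa$.

\begin{lemma}\label{lem:transfer}
For each $\delta>0$ there is $C_1=C_1(S,\delta)\ge1$ such that, for all $s,t,h\in\R$,
\[
N_s(h)\le C_1N_t(h)+\delta\,\psi\big(\{b'(s)-b'(t)\}h\big).
\]
\end{lemma}

\begin{proof}
We may assume $h>0$. Put $\ell=\ell_s$ and $H=\max(h,\ell)$. Choose $B>0$ with
$\psi(B)=2/\delta$, and $R\ge1$ with $R^{1/S}\ge(1+D)B$. Parts (i)--(iv) below refer to
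Lemma~\ref{lem:geom}.

Suppose that $|s-t|>RH$, and let $\sigma$ be the sign of $t-s$. By convexity, (i) and
(ii),
\[
|b'(t)-b'(s)|\ge\frac{\Phi_s(\sigma RH)}{RH}\ge R^{1/S}\frac{\Phi_s(\sigma H)}H
\ge\frac{BN_s(H)}H .
\]
If $h\ge\ell$, then $N_s(h)\ge1$, and the value of $\psi$ in the statement is at least
$\psi(BN_s(h))\ge\psi(B)N_s(h)$. If $h<\ell$, it is at least
$\psi(Bh/\ell)\ge\psi(B)(h/\ell)^2\ge\psi(B)N_s(h)/2$, by (iv). In both cases the second
term alone bounds $N_s(h)$.

Suppose that $|s-t|\le RH$. If $h\ge\ell$, apply (iii). If $h<\ell$, then (iii) gives
$N_t(\ell)\ge1/C_R$, so $\ell_t\le C_R\ell$ by convexity. When $h>\ell_t$, we have
$N_t(h)\ge1\ge N_s(h)$. When $h\le\ell_t$, (iv) gives
$N_t(h)\ge c_0C_R^{-2}(h/\ell)^2\ge c_0N_s(h)/(2C_R^2)$. Thus $C_1=2C_R^2/c_0$ works.
\end{proof}

\subsection{Uniform deviations and duality}

For $y,\theta,h\in\R^n$, put
\[
\Phi_\theta(h)=\sum_i\Phi_{\theta_i}(h_i),\quad
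N_\theta(h)=\sum_iN_{\theta_i}(h_i),\quad
\Psi_{y,\theta}(h)=\sum_i\psi\big(\{y_i-b'(\theta_i)\}h_i\big).
\]

\begin{lemma}\label{lem:dev}
For $\eta\in(0,1/2]$ there is $A=A(S,\eta)$ such that the nonnegative functions
\begin{align*}
Z_1(y,\theta)&=\sup_{\gamma\in\R^p}\big\{(1-\eta)\ip{y-b'(\theta)}{X\gamma}
-(1+\eta)\Phi_\theta(X\gamma)-Aq(\gamma)\big\},\\
Z_2(y,\theta)&=\sup_{\gamma\in\R^p}\big\{\Psi_{y,\theta}((1-\eta)X\gamma)
-(1+\eta)N_\theta(X\gamma)-Aq(\gamma)\big\}
\end{align*}
satisfy $\mP_\theta\{Z_j(Y,\theta)>x\}\le e^{-x}$ for all $\theta$, $x\ge0$ and $j=1,2$.
\end{lemma}

\begin{proof}
Let $(F,G)$ be either $(\ip{Y-b'(\theta)}{\cdot},\Phi_\theta)$ or
$(\Psi_{Y,\theta},N_\theta)$. In both cases $F$ and $G$ are convex and vanish at $0$,
$G(-h)\le DG(h)$, and $\mE e^{F(h)}\le e^{G(h)}$. For the second pair, the last fact
follows from
\[
\mE e^{F(h)}=\prod_i\tfrac12\big(e^{\Phi_{\theta_i}(h_i)}+e^{\Phi_{\theta_i}(-h_i)}\big).
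\]

Fix a set of $d\ge1$ columns with span $V$, and an integer $k\ge1$. The set
$B=\{h\in V:G(h)\le k\}$ is a compact convex neighbourhood of $0$ in $V$. It satisfies
$B\subset DB_0$, where $B_0=B\cap(-B)$. Take a maximal $\eta$-separated set $T\subset B$
for the norm with unit ball $B_0$. Comparing volumes gives $|T|\le(1+2D/\eta)^d$. Also
$B\subset T+\eta B$, and comparing support functions gives
$(1-\eta)B\subset\operatorname{conv}T$. By convexity of $F$ and Markov's inequality,
\[
\sup_{h\in B}F((1-\eta)h)\le\max_TF\le k+2\log(k+1)+d\log(1+2D/\eta)+d+\log\binom pd+x
\]
outside an event of probability at most $e^{-x}e^{-d}\binom pd^{-1}(k+1)^{-2}$. These
probabilities sum to at most $e^{-x}$ over all sets of columns and all $k$.

For $\gamma\ne0$, use the support of $\gamma$ and $k=\lfloor G(X\gamma)\rfloor+1$. Then
$k+2\log(k+1)\le(1+\eta)G(X\gamma)+C(\eta)$, and each of $1$, $d$ and $\log\binom pd$ is
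at most $q(\gamma)$. The value at $\gamma=0$ is zero.
\end{proof}

As suprema of continuous functions, $Z_1$ and $Z_2$ are lower semicontinuous.

\begin{lemma}\label{lem:dual}
Let $V\subset\R^n$ be a subspace, let $\mathcal A\subset\R^n\times\R^p$ be closed, and let
$Z:\R^n\times\R^n\to[0,\infty]$ be lower semicontinuous. Let $C,c>0$. Suppose that, for
every $y$ and every finitely supported probability $\rho$ on
$\{(\theta,\beta)\in\mathcal A:Z(y,\theta)<\infty\}$, some $v\in V$ satisfies
\begin{equation}\label{eq:bayes}
\Er\big[\K{\theta}{v}-\K{\theta}{X\beta}\big]\le C\,\Er q(\beta)+c\,\Er Z(y,\theta).
\end{equation}
Then there is a Borel map $\hat\theta:\R^n\to V$ such that, for all $y$ and all
$(\theta,\beta)\in\mathcal A$,
\[
\K{\theta}{\hat\theta(y)}\le\K{\theta}{X\beta}+Cq(\beta)+cZ(y,\theta).
\]
\end{lemma}

\begin{proof}
Put $F(y,v;\theta,\beta)=\K{\theta}{v}-\K{\theta}{X\beta}-Cq(\beta)-cZ(y,\theta)$, and fix
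$y$. Pairs with $Z=\infty$ impose no constraint. Finitely many other pairs give continuous,
convex, coercive functions $F_1,\dots,F_k$ of $v\in V$. Suppose that
$\delta=\min_v\max_jF_j(v)>0$. Separating $(\delta,\dots,\delta)$ from the open convex set
\[
\{z\in\R^k:\text{there is }v\in V\text{ with }z_j>F_j(v)\text{ for all }j\}
\]
gives a probability vector $\rho$ with $\sum_j\rho_jF_j\ge\delta$ on $V$. This contradicts
\eqref{eq:bayes}. So the compact sets $\{v:F\le0\}$ have the finite intersection property,
and hence a common point.

The function $F$ is jointly upper semicontinuous and $\mathcal A$ is $\sigma$-compact. Thus
$\{(y,v):\sup_{\mathcal A}F\le0\}$ is Borel, and its sections in $v$ are nonempty and
closed. A Borel subset of a product of Polish spaces with nonempty $\sigma$-compact
sections admits a Borel selector \citep[Theorem~18.18]{kec}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}--\ref{thm:proper}}

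By Lemmas~\ref{lem:dev} and~\ref{lem:dual}, each upper bound reduces to verifying
\eqref{eq:bayes}. Fix $y$ and $\rho$. For $(\theta,\beta)\sim\rho$, write
\[
u=X\beta,\quad\mu=b'(\theta),\quad\xi=y-\mu,\quad Z=Z(y,\theta),\quad
\bar Z=\Er Z,\quad\bar q=\Er q(\beta).
\]
The symbol $\Er$ also averages over independent copies of $(\theta,\beta)$. The vector $y$
stays fixed.

\begin{proof}[Proof of Theorem~\ref{thm:improper}]
Take $\eta=1/2$, $Z=\max(Z_1,Z_2)$, $V=\R^n$ and $\mathcal A=\R^n\times\R^p$. Define $v$
coordinatewise by $b'(v)=\Er\mu$. Then, for every fixed $w\in\R^n$,
\[
\Er\K{\theta}{w}=\Er\K{\theta}{v}+\K{v}{w}.
\]
Apply this with $w=u'=X\beta'$, an independent copy of $u$. Since $u$ and $u'$ have the same
law,
\[
\Er[\K{\theta}{u'}-\K{\theta}{u}]=-\Er\ip{\mu}{u'-u}=\Er\ip{\xi}{u'-u}.
\]
Therefore
\begin{equation}\label{eq:identity}
\Er\big[\K{\theta}{v}-\K{\theta}{u}\big]=\Er\ip{\xi}{u'-u}-\Er\K{v}{u}.
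\end{equation}
We show that the negative term absorbs the noise.

\emph{Step 1: the noise.} For $h=X\gamma$ and $0<\lambda\le1$, the definition of $Z_1$ at
$\lambda\gamma$ and Lemma~\ref{lem:geom}(i) give
\begin{equation}\label{eq:noise}
\ip{\xi}{h}\le3\lambda^{1/S}N_\theta(h)+\frac2\lambda\{Z+Aq(\gamma)\}.
\end{equation}

\emph{Step 2: from $N_\theta$ to $N_v$.} Fix a deterministic $\gamma$ and let $h=X\gamma$.
By the definition of $Z_2$,
\[
\Psi_{y,\theta}(h)\le4\Psi_{y,\theta}(h/2)\le6N_\theta(h)+4Z+4Aq(\gamma).
\]
Since $\mu-b'(v)=\Er\xi-\xi$, the properties of $\psi$ and Jensen's inequality give
\[
\sum_i\psi\big(\{\mu_i-b'(v_i)\}h_i\big)\le2\Psi_{y,\theta}(h)+2\,\Er\Psi_{y,\theta}(h).
\]
Apply Lemma~\ref{lem:transfer} to each coordinate with $\delta=1/48$, and sum. This yields
\[
N_\theta(h)\le C_1N_v(h)+\tfrac14\{N_\theta(h)+\Er N_\theta(h)\}
+\tfrac14(Z+\bar Z)+\tfrac12Aq(\gamma).
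\]
Averaging gives $\Er N_\theta(h)\le2C_1N_v(h)+\bar Z+Aq(\gamma)$. Substituting this back, we
obtain
\begin{equation}\label{eq:transfer}
N_\theta(X\gamma)\le2C_1N_v(X\gamma)+Z+\bar Z+Aq(\gamma).
\end{equation}
This holds for every atom of $\rho$ and every $\gamma$, so we may now let $\gamma$ depend on
the atom.

\emph{Step 3: absorption.} Take $\gamma=\beta'-\beta$, so that $\Er q(\gamma)\le2\bar q$. By
convexity and Lemma~\ref{lem:geom}(i)--(ii),
\[
N_v(u'-u)\le\tfrac12N_v(2(u'-v))+\tfrac12N_v(2(u-v))
\le2^S(1+D)\{\K{v}{u'}+\K{v}{u}\}.
\]
With $C_2=2^{S+2}(1+D)C_1$, inequality \eqref{eq:transfer} gives
\[
\Er N_\theta(u'-u)\le C_2\,\Er\K{v}{u}+2\bar Z+2A\bar q .
\]
Choose $\lambda=(3C_2)^{-S}$ in \eqref{eq:noise}. The right side of \eqref{eq:identity} is
then at most $(6+2/\lambda)\bar Z+(6+4/\lambda)A\bar q$. This is \eqref{eq:bayes}, with
constants depending only on $S$. Finally, $Z(Y,\theta^0)\le\log(2/\eps)$ with probability at
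least $1-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Let $V$ be the column space of $X$, let $Z=Z_1$, and take $v=\Er u$. As in Maurey's
empirical method, let $\tilde u$ be the average of $m$ independent copies of $u$, all
independent of $(\theta,\beta)$. Every multiple of $\tilde u-u$ has the form $X\gamma$ with
$\Er q(\gamma)\le(m+1)\bar q$.

(a) Take $\mathcal A=\R^n\times\R^p$. Since $S\le\kappa$, the constant $A$ may be chosen in
terms of $\kappa$ and $\eta$. Put $h=\tilde u-u$ and $\sigma^2=\Er\|u-v\|_2^2$. Then
$\Er\|h\|_2^2=(1+1/m)\sigma^2$. Since $b''\ge L$,
\[
\Er\big[\K{\theta}{v}-\K{\theta}{u}\big]
=\Er\ip{\xi}{h}-\sum_i\{\Er b(u_i)-b(v_i)\}\le\Er\ip{\xi}{h}-\frac{L\sigma^2}2 .
\]
For $\lambda>0$, the definition of $Z_1$ and the bound
$\Phi_\theta(\lambda h)\le U\lambda^2\|h\|_2^2/2$ give
\[
(1-\eta)\,\Er\ip{\xi}{h}\le(1+\eta)\Big(1+\frac1m\Big)\frac{\lambda U\sigma^2}2
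+\frac{\bar Z+A(m+1)\bar q}\lambda .
\]
The choice $\lambda=(1-\eta)/\{(1+\eta)(1+1/m)\kappa\}$ cancels the terms in $\sigma^2$. We
obtain \eqref{eq:bayes} with coefficient $\kappa(1+\eta)(1+1/m)/(1-\eta)^2$ in front of
$\bar Z$. This is less than $c$ for small $\eta$ and large $m$.

(b) Take $\mathcal A=\{(X\beta,\beta):\beta\in\R^p\}$, so that $\theta=u$. Let
$w=(u+m\tilde u)/(m+1)$ and $h=w-u$. By exchangeability, $\Er[h\mid w]=0$. Together with
\eqref{eq:ode}, this gives
\[
\Er\ip{\xi}{h}=\Er\ip{b'(w)-b'(\theta)}{w-\theta}\ge(1+1/S)\,\Er\Phi_\theta(h).
\]
Put $\alpha=(1-\eta)(1+1/S)-(1+\eta)$, which is positive for small $\eta$. The definition of
$Z_1$ now gives $\alpha\,\Er\Phi_\theta(h)\le\bar Z+A(m+1)\bar q$. Since
$\tilde u=\theta+(1+1/m)h$, Jensen's inequality and Lemma~\ref{lem:geom}(i) give
\[
\Er\K{\theta}{v}\le\Er\K{\theta}{\tilde u}
\le\frac{(1+1/m)^{1+S}}\alpha\,\{\bar Z+A(m+1)\bar q\}.
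\]
The coefficient of $\bar Z$ tends to $S$ as $\eta\to0$ and $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have shown that $\Gamma_0\ge S$ and $\Gamma^{\pr}\ge\kappa$. By definition, $\Gamma$ and
$\Gamma_0^{\pr}$ are at least $\Gamma_0$. For $n\ge2$ and $\|X\|\ge1$, both $q(\beta^*)$ and
$\log2$ are at most $2p_0\log(np\|X\|/p_0)$. The upper bounds therefore follow from
Theorems~\ref{thm:improper} and~\ref{thm:proper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:logit}}

Write $t=\log(1/\eps)\ge\log10$. All implied constants are absolute.

\paragraph{Upper bound.} The estimator $0$ has loss at most $n\log2$. It therefore suffices
to prove the second bound in the minimum when $r\le n$. Put $\Lambda=\log(2+n/r)\ge1$ and
$\tau=\sqrt{r/n}$. Let $\mathcal D$ consist of the vectors with coordinates
\[
\tau\big\lfloor(X\beta)_i/\tau+z\big\rfloor\ \text{ clipped to }[-\Lambda,\Lambda],
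\qquad\|\beta\|_0\le p_0,\quad z\in[0,1).
\]
For a fixed support of size $p_0$, such a vector is determined by at most $H=5n\Lambda/\tau$
affine inequalities in $d=p_0+1\le r$ variables. By Sauer's lemma these have at most
$(eH/d)^d$ patterns. Since $d\log(r/d)\le r$,
\[
\log|\mathcal D|\lesssim p_0\log(ep/p_0)+r\Lambda .
\]
If $z$ is uniform, each rounded coordinate is unbiased with variance at most $\tau^2/4$. As
$b''\le1/4$, rounding increases the loss by at most $n\tau^2/32\le r$ on average. Clipping
increases it by at most $n\int_\Lambda^\infty(1-b')\le ne^{-\Lambda}\le r$. Hence, for each
$\theta^0$, some $v^*\in\mathcal D$ has $\cE(v^*)\le2r$.

Start with uniform weights $w_1$ on $\mathcal D$. Define $\hat\theta_i\in[-\Lambda,\Lambda]$
and $w_{i+1}$ recursively by
\[
f_{\hat\theta_i}=\sum_{v\in\mathcal D}w_i(v)f_{v_i},\qquad
w_{i+1}(v)=\frac{w_i(v)}2\Big(1+\frac{f_{v_i}(Y_i)}{f_{\hat\theta_i}(Y_i)}\Big).
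\]
The weights always sum to one. Put
\[
x_i=\log\frac{f_{v_i^*}(Y_i)}{f_{\hat\theta_i}(Y_i)},\qquad
z_i=2\log\frac{1+e^{x_i}}2=x_i+2\psi(x_i/2).
\]
Since $w_{n+1}(v^*)\le1$, we have $\sum_iz_i\le2\log|\mathcal D|$. Moreover
$|x_i|\le\Lambda$, $|z_i|\le2|x_i|$, and
$2\psi(x_i/2)\ge2\psi(1/2)x_i^2/\Lambda\ge x_i^2/(5\Lambda)$. For $\lambda=1/(20\Lambda)$ it
follows that
\[
e^{-\lambda z_i}\le1-\lambda z_i+\lambda^2z_i^2\le1-\lambda x_i .
\]
The conditional mean of $x_i$ given $Y_1,\dots,Y_{i-1}$ is
$a_i=\K{\theta_i^0}{\hat\theta_i}-\K{\theta_i^0}{v_i^*}$. Successive conditioning gives
$\mE\exp\{\lambda\sum_i(a_i-z_i)\}\le1$. So, with probability at least $1-\eps$,
\[
\cE(\hat\theta)\le2r+2\log|\mathcal D|+20\Lambda t ,
\]
which is of the required order.

\paragraph{Lower bound.} Unused rows and columns of $X$ are set to zero. We use the following
consequence of Markov's inequality.
\begin{quote}
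$(*)$ Suppose the truth is random and each of $k$ disjoint groups of rows has loss at least
$a$ with probability at least $1/4$. Then the total loss is at least $ka/8$ with probability
at least $1/7>\eps$.
\end{quote}

\emph{The selection term.} Let $d=\lfloor\log_2(2p/p_0)\rfloor$. Take a block diagonal matrix
with $p_0$ blocks, the columns of each block being the $2^{d-1}$ vectors of $\{\pm1\}^d$ with
first entry $1$. Keep its first $k=\min(n,p_0d)$ rows. Every sign vector on these rows is a
$p_0$-sparse combination of columns. Draw one uniformly as $\theta^0$. Each sign has posterior
probability at least $1/(1+e)>1/4$. So, with probability at least $1/4$, we have
$\hat\theta_i\theta_i^0\le0$ and row $i$ has loss at least $\K{1}{0}$. By $(*)$,
\[
\Delta\gtrsim\min\{n,\,p_0\log(ep/p_0)\}.
\]

\emph{Bounded $n/r$.} Take one column with $m=\min(n,\lfloor t/2\rfloor)$ ones, and
$\beta^0=\pm1$. Under either sign, these $m$ responses all vanish with probability at least
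$(1+e)^{-m}$. The law of the other responses does not depend on the sign. Every $v$ has loss
at least $m\,\K{1}{0}/2$ for one of the signs. For some sign, this loss therefore occurs with
probability at least $\frac12(1+e)^{-m}>\eps$. Together with the selection term, this gives
$\Delta\gtrsim\min(n,r)$. It remains to prove $\Delta\gtrsim r\log(n/r)$ when $n/r$ exceeds a
large absolute constant.

\emph{Large $n/r$.} Consider a block of $M$ cells with $m$ rows each. It uses three columns,
and the rows of cell $j$ equal $(1,j,j^2)$. Draw $J$ uniformly from $\{1,\dots,M\}$, and give
cell $j$ the natural parameter $-(j-J)^2\log(4n)$. The success probability is $1/2$ in cell
$J$ and at most $1/(4n)$ in the other cells. Given $J$, all responses in the block vanish with
probability at least $\frac342^{-m}$.

Fix a prediction $v$ on the block and put $\pi_i=b'(v_i)$ and $\mu_i=b'(\theta_i^0)$. Comparison
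with the Hellinger distance gives
\[
\K{\theta^0_i}{v_i}\ge(\sqrt{\pi_i}-\sqrt{\mu_i})^2\ge\pi_i/2-\mu_i .
\]
If $\sum_i\pi_i\ge m\sqrt M$, the loss is thus at least $m\sqrt M/2-m/2-1/4$ for every $J$.
Otherwise, in at least three quarters of the cells the average of $\pi_i$ is at most
$4/\sqrt M$. If $J$ is such a cell, Jensen's inequality shows that its loss is at least
\[
\sum_{i\in\text{cell }J}\Big(\frac12\log\frac1{\pi_i}-\log2\Big)
\ge m\Big(\frac14\log M-\log4\Big).
\]
For large $M$, both bounds exceed $(m/8)\log M$. Now condition on the responses outside the
block, which are independent of $J$ and of the responses inside it. On the event that the
block's responses vanish, the estimator is a fixed vector $v$. Hence the block has loss at
least $(m/8)\log M$ with probability at least $\frac9{16}2^{-m}$.

If $t>p_0$, use one block with $m=\lfloor t/2\rfloor$ and $M=\lfloor n/m\rfloor$, for which
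$\frac9{16}2^{-m}>\eps$. If $t\le p_0$, use $k=\lfloor p_0/3\rfloor$ independent blocks on
disjoint rows and columns, with $m=1$ and $M=\lfloor n/k\rfloor$. Since $9/32>1/4$, we can apply
$(*)$. In both cases $\Delta\gtrsim r\log(n/r)$. \qed

\end{document}
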